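\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\F}{\mathbb F}
\newcommand{\Obf}{\mathcal O}
\newcommand{\opt}{\mathsf{opt}}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\poly}{poly}
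\DeclareMathOperator{\Enc}{Enc}

\title{Contamination Is Harder than Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Klivans, Stavropoulos, Tian and Vasilyan showed that $\LL_2$ polynomial approximation yields learners that tolerate corrupted examples as well as corrupted labels. They asked whether $\LL_1$ approximation, which governs agnostic learning, does the same. We show that it does not, and that contamination is computationally harder than label noise, already under the uniform distribution on $\cube d$.
\begin{enumerate}
\item There are classes of $\LL_1$ approximate degree $O(\ell)$, hence agnostically learnable in time $d^{O(\ell)}$, for which weak learning with an arbitrarily small constant rate of contamination has statistical query complexity $d^{\ell^{1+c}}$. Here $c>0$ is an absolute constant.
\item The exponent of the running time at most squares: $\LL_1$ approximate degree $\ell$ always allows learning with contamination in time $d^{O(\ell^2)}$.
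\item Assuming indistinguishability obfuscation and injective pseudorandom generators, some class is learnable in polynomial time with $20\%$ adversarial label noise, but no polynomial-time algorithm learns it with an inverse-polynomial rate of contamination. This holds even when every label in the contaminated sample is correct.
\end{enumerate}
The first result rests on a fact of independent interest: parity on $n$ bits can be the product of two Boolean functions of $\LL_1$ approximate degree $o(n)$.
\end{abstract}

\section{Introduction}

A training set can be corrupted in two ways. An adversary may change only the labels, which is the setting of agnostic learning. Or it may also change the examples, as in the malicious and nasty noise models \cite{Val85,KL93,BEK02}, now usually called contamination. Nearly all efficient agnostic learners rely on an assumption about the marginal distribution, and the second adversary can violate this assumption. Does that make learning computationally harder?

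\begin{definition}[Noise Models]
Let $\C$ be a class of functions $\cube d\to\cube{}$. For $f\in\C$, let $\D_f$ be the law of $(x,f(x))$ with $x$ uniform.
\begin{enumerate}
\item \emph{Label noise (agnostic learning).} The learner samples from any labeled distribution with uniform marginal. It must reach error $\opt+\eps$ on this distribution, where $\opt$ is the least error of a member of $\C$.
\item \emph{Huber contamination of rate $\eta$.} The learner samples from $(1-\eta)\D_f+\eta\mathcal B$, where $\mathcal B$ is arbitrary.
\item \emph{Bounded contamination of rate $\eta$.} An adversary inspects a sample from $\D_f$ and replaces at most an $\eta$ fraction of it.
\end{enumerate}
In the last two models, error is measured on $\D_f$. Learners must succeed with probability $2/3$.
\end{definition}

Huber contamination is a special case of malicious noise, and a bounded adversary of rate $2\eta$ can simulate it with high probability on large samples.

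\paragraph{The Evidence for Equivalence.}
Polynomial regression learns a class agnostically in time $d^{O(\ell)}$ if its members are close in $\LL_1$ to polynomials of degree $\ell$ \cite{KKMS08}. For symmetric classes of low-dimensional functions, this is optimal among statistical query (SQ) algorithms \cite{DFTWW15,DKPZ21}. Klivans, Stavropoulos, Tian and Vasilyan \cite{KSTV25} obtained time $d^{O(\ell)}$ and error $2\eta+\eps$ under bounded contamination when the approximation holds in $\LL_2$. The standard $\LL_1$ approximators are also $\LL_2$ approximators, so this closed the gap between the two models for the commonly studied classes.

They left open whether $\LL_1$ approximation suffices \cite[Section 6]{KSTV25}, and the question was raised again in \cite{KSTV26}. A positive answer would mean that one quantity governs both models. We give a negative answer.

\subsection{Our Results}

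\paragraph{$\LL_1$ Approximation Is Not Enough.}
An SQ algorithm \cite{Kea98} asks for expectations of $[-1,1]$-valued functions of a labeled example, and receives answers accurate to a tolerance $\tau$. If it makes $T$ queries, we call $T/\tau^2$ its \emph{cost}. It \emph{weakly learns} if its error is below $1/2$. For $g:\cube n\to\cube{}$, let $\C_d(g)$ consist of all functions $\pm g(x_{i_1},\dots,x_{i_n})$ with distinct $i_1,\dots,i_n\in[d]$.

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1/2)$ there are arbitrarily large integers $\ell$ and Boolean functions $g$ such that, for all large $d$:
\begin{enumerate}
\item For every $\eps\in(0,1)$, each member of $\C_d(g)$ is within $\eps$ in $\LL_1$ of a polynomial of degree $\ell\lceil\log(1/\eps)\rceil$. Hence $\C_d(g)$ is agnostically learnable in time $d^{O(\ell\log(2/\eps))}$.
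\item Every SQ algorithm that weakly learns $\C_d(g)$ under Huber contamination of rate $\eta$ has cost at least $d^{\ell^{1+c}}$.
\end{enumerate}
\end{theorem}

Letting the parameters grow separates polynomial from superpolynomial complexity.

\begin{corollary}\label{cor:poly}
For all large $d$ there is a class over $\cube d$ that is agnostically learnable in time $\poly(d)\cdot(2/\eps)^{O(\log(2/\eps))}$, but whose weak learning under Huber contamination of rate $2^{-\sqrt{\log d}}$ has SQ cost at least $d^{(\log d)^c}$.
\end{corollary}

A quasi-polynomial gap is the largest possible for learners based on polynomial approximation.

\begin{theorem}[The Exponent at Most Squares]\label{thm:upper}
Let the marginal be uniform on $\cube d$ or standard Gaussian. If a Boolean function $f$ satisfies $\E|f-p|\le\delta$ for some $p$ of degree $\ell\ge1$, then $\E(f-p')^2\le324\delta$ for some $p'$ of degree at most $4\ell^2$. Consequently, a class with such approximators for $\delta=\eps^4/C$, where $C$ is a large constant, can be learned under bounded contamination to error $2\eta+\eps$ in time $d^{O(\ell^2)}\poly(1/\eps)$.
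\end{theorem}

\paragraph{Hardness for All Efficient Algorithms.}
Under cryptographic assumptions, we obtain a separation that applies to every polynomial-time learner.

\begin{theorem}[Cryptographic Separation]\label{thm:crypto}
Assume that indistinguishability obfuscation and injective pseudorandom generators exist. For every constant $C\ge1$ there is a class of polynomial-size circuits over $\cube d$ such that, under the uniform marginal:
\begin{enumerate}
\item A $\poly(d,1/\eps)$-time algorithm reaches error $\opt+\eps$ under label noise whenever $\opt\le1/5$, and error $\frac52\opt+\eps$ in all cases.
\item No polynomial-time algorithm reaches error $1/5$ under bounded contamination of rate $d^{-C}$, even if the adversary inserts only correctly labeled examples.
\end{enumerate}
\end{theorem}

Remark~\ref{rem:full} removes the condition $\opt\le1/5$ for a family of known product marginals. Table~\ref{tab} summarizes the separations. To our knowledge, they are the first superpolynomial separations between adversarial label noise and contamination under a fixed marginal.

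\begin{table}[ht]\centering
\begin{tabular}{ccccc}
\toprule
\textbf{Result}&\textbf{Label Noise}&\textbf{Contamination}&\textbf{Rate}&\textbf{Lower Bound For}\\\midrule
Theorem~\ref{thm:main}&$d^{O(\ell)}$&$d^{\ell^{1+c}}$&any constant&SQ algorithms\\
Corollary~\ref{cor:poly}&$\poly(d)$&$d^{(\log d)^c}$&$2^{-\sqrt{\log d}}$&SQ algorithms\\
Theorem~\ref{thm:crypto}&$\poly(d)$&$d^{\omega(1)}$&$d^{-C}$&all algorithms\\
\bottomrule
\end{tabular}
\caption{Upper bounds under label noise and lower bounds under contamination, for constant $\eps$. The last row is conditional and takes $\opt\le1/5$.}\label{tab}
\end{table}

\subsection{Our Techniques}

\paragraph{Hiding the Outliers.}
The classical attack on regression places a few points where the approximating polynomial is huge. They cancel the low-degree correlation between examples and labels. Filtering defeats this attack because the same points distort the low-degree moments of the marginal. We want outliers that are defined by high-degree parities $z_1,\dots,z_M$, and so leave those moments intact. The difficulty is that the approximator must depend on the $z_i$ and still have low degree.

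\paragraph{Splitting Parity.}
We write parity as a product $ab$ of Boolean functions that both have sublinear $\LL_1$ approximate degree. This is impossible in $\LL_2$, since multiplying by parity sends Fourier level $j$ to level $n-j$. Now multiply a function of block parities by a \emph{mask} $\prod_i a(x_i)$. In each monomial, a block contributes either $a$ or $b$, and both are cheap. The mask has absolute value one, so it does not help to locate outliers. This gives a factor-two gap between the degrees needed in the two models.

\paragraph{Amplification.}
We prove the upper and the lower bound in forms that are stable under tensor powers. In these forms both degrees multiply under block composition. Composing a function with a small tensor power of itself squares the gap and roughly squares the number of variables. Repeating this yields a polynomial gap.

\paragraph{A Fragile Decoder.}
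For Theorem~\ref{thm:crypto}, the concept publishes an obfuscated program. The program takes one example from each of many slots and reveals the concept if enough labels are correct. It refuses if a slot from a secret set contains a special point. The adversary fills these slots with special points. We show that every accepted input then determines the secret set by list decoding, which lets us prove security from indistinguishability obfuscation.

\subsection{Related Work}

\paragraph{Comparing Noise Models.}
Without distributional assumptions, contamination essentially reduces to label noise, because adaptive adversaries can be simulated by oblivious ones \cite{BV25}. Blanc, Huang, Malkin and Servedio \cite{BHMS26} separate malicious from nasty noise under a fixed marginal. We borrow their idea of storing an encoded key in part of the domain of a pseudorandom concept. Optimal error rates for randomized hypotheses are studied in \cite{Bla26,KSTV26}.

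\paragraph{Approximation Theory.}
Heilman and Ivanisvili \cite{HI26} recently disproved the heat smoothing conjecture in $\LL_p$ for $1<p<2$. Their result concerns real-valued functions without low frequencies. It suggested to us that $\LL_1$ degree might behave unlike $\LL_2$ degree, although we do not use it. Lemma~\ref{lem:rare} is an average-case form of the Chebyshev arguments of \cite{NS94,Pat92}. Discarding the terms of a product that have many error factors is in the spirit of \cite{She12}. For Gaussian marginals, \cite{DKPZ21} bound $\LL_1$ degree from below by noise sensitivity, which is close to Theorem~\ref{thm:upper} up to logarithmic losses. The passage from moment matching to SQ hardness is standard \cite{DFTWW15,FGRVX17,DKS17}.

\paragraph{Obfuscation.}
We use the punctured programs and hidden triggers of Sahai and Waters \cite{SW14}. Decoding a secret from every accepted input is the idea behind compute-and-compare obfuscation \cite{WZ17,GKW17}. Indistinguishability obfuscation is known from well-studied assumptions \cite{JLS21}.

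\section{Notation}

Unless stated otherwise, expectations and norms are over the uniform distribution, Boolean functions are $\pm1$-valued, and logarithms are in base two. We write $x^S=\prod_{i\in S}x_i$, and $\chi(x)$ for the product of all coordinates of $x$. The tensor power $f^{\otimes k}$ is $f(x_1)\cdots f(x_k)$ on disjoint blocks of variables. A real-valued function $\psi$ is \emph{$r$-resilient} if $\widehat\psi(S)=0$ whenever $|S|\le r$. Resilient functions need not be bounded by one. For real $r\ge0$, define
\[
\err_r(f)=\min_{\deg p\le r}\|f-p\|_1,\qquad
\cor_r(f)=\max\bigl\{|\E[qf]|:\ q\ge0,\ \E q=1,\ \deg q\le r\bigr\}.
\]
We often use $|\widehat p(S)|\le\|p\|_1$. For Boolean $f$ and $j\le k$, we also have
\begin{equation}\label{eq:mono}
\err_r(f^{\otimes j})\le\err_r(f^{\otimes k}),
\end{equation}
as one sees by fixing the last $k-j$ blocks to values where the error is at most its average.

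\section{Signed versus Non-Negative Polynomials}\label{sec:gadget}

Small $\err_\ell$ gives an agnostic learner, and we will see that small $\cor_r$ gives a contamination attack. This section achieves both with $r$ much larger than $\ell$.

\begin{definition}[Gadgets]
Let $1\le\ell\le r$ be integers and $\theta\in(0,1)$. An \emph{$(n,\ell,r,\theta)$-gadget} is a function $f:\cube n\to\cube{}$ with $\E f=0$ such that, for every integer $k\ge1$,
\[
\err_{k\ell}(f^{\otimes k})\le\theta^k\qquad\text{and}\qquad\cor_{kr}(f^{\otimes k})\le\theta^k .
\]
\end{definition}

The choice $q=1+f$ shows that $r<n$. Note also that $f^{\otimes m}$ is an $(mn,m\ell,mr,\theta^m)$-gadget.

\begin{theorem}[Polynomial Gap]\label{thm:gadget}
There are a constant $c_0>0$ and $(n_j,\ell_j,r_j,1/2)$-gadgets $f_j$, for $j\ge0$, with
\[
r_j\ge n_j^{c_0}\,\ell_j,\qquad n_j^2\le n_{j+1}\le n_j^3,\qquad \ell_j\to\infty.
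\]
\end{theorem}

\subsection{The Parity of Rare Events}

We begin with a function that is close in $\LL_1$ both to a low-degree polynomial and to a function with only much higher frequencies.

\begin{lemma}\label{lem:rare}
Let $w\ge2$ and $N\ge1$ be integers, and put
\[
M=wN,\qquad \mu=2^{-w},\qquad\sigma=9\mu,\qquad\kappa=\frac{\sqrt\mu}{3w}.
\]
Let $u:\cube w\to\cube{}$ equal $-1$ at exactly one point, and let $G=u^{\otimes N}$. Then:
\begin{enumerate}
\item $\err_{\sigma M}(G)\le e^{-\mu N}$.
\item Some $\kappa M$-resilient $\Psi$ satisfies $\|G-\Psi\|_1\le e^{-\mu N}$.
\end{enumerate}
\end{lemma}

As $w\to\infty$, both $\sigma+\kappa$ and $\sigma/\kappa$ tend to zero.

\begin{proof}
Draw $S$ with probability $\widehat G(S)^2$. It meets the $N$ blocks independently, each with probability $1-(1-2\mu)^2\le4\mu$. So it meets more than $9\mu N$ blocks with probability at most $e^{-9\mu N}(1+4\mu(e-1))^N\le e^{-2\mu N}$. Truncating the Fourier expansion of $G$ gives part 1, even in $\LL_2$.

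For part 2, let $r=\kappa M=\sqrt\mu N/3$. By duality, the $\LL_1$ distance from $G$ to the $r$-resilient functions is the maximum of $\E[qG]$ over $q$ with $\deg q\le r$ and $\|q\|_\infty\le1$. Fix such a $q$. For real $t$, let $\nu_t$ be the signed measure on $\cube w$ that gives mass $t$ to $u^{-1}(-1)$ and spreads mass $1-t$ evenly over the other points. Put $Q(t)=\int q\,d\nu_t^{\otimes N}$. A monomial of $q$ meets at most $r$ blocks, so $Q$ is a polynomial of degree at most $r$. Also $|Q|\le1$ on $[0,1]$.

The uniform measure multiplied by $u$ is $(1-2\mu)\nu_{-t}$, where $t=\mu/(1-2\mu)\le2\mu$. By Lemma~\ref{lem:cheb},
\[
\E[qG]=(1-2\mu)^NQ(-t)\le\exp\bigl(-2\mu N+2r\sqrt{2\mu}\bigr)\le e^{-\mu N}.\qedhere
\]
\end{proof}

\subsection{Splitting Parity}

\begin{lemma}[Splitting Parity]\label{lem:split}
For all rational $\gamma,\zeta\in(0,1)$ there are $n$, with $\gamma n$ an integer, and Boolean functions $a,b$ on $\cube n$ such that $ab=\chi$ and
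\[
\err_{\gamma nk}(h_1\otimes\dots\otimes h_k)\le\zeta^k\qquad\text{for all }k\ge1\text{ and }h_1,\dots,h_k\in\{a,b\}.
\]
\end{lemma}

\begin{proof}
Call a pair $\alpha\le\beta$ \emph{feasible} if for every $\delta>0$ there are $n$ and Boolean $a,b$ on $\cube n$ with $ab=\chi$, $\err_{\alpha n}(a)\le\delta$ and $\err_{\beta n}(b)\le\delta$. The pair $(0,1)$ is feasible. Choose $w$ in Lemma~\ref{lem:rare} so that $\sigma+\kappa<1$ and $\sigma/\kappa\le\gamma/4$. We claim that if $(\alpha,\beta)$ is feasible, then so is
\begin{equation}\label{eq:step}
\bigl(\alpha+\sigma(\beta-\alpha),\ \beta-\kappa(\beta-\alpha)\bigr).
\end{equation}

Given $\delta\in(0,1)$, choose $N$ with $e^{-\mu N}\le\delta/2$. Then $G$ is within $\delta/2$ of a polynomial $P$ of degree at most $\sigma M$. Likewise, $G\chi$ is within $\delta/2$ of $P'=\Psi\chi$, which has degree at most $(1-\kappa)M$. Choose $\delta'$ with $2^{M+1}((1+\delta')^M-1)\le\delta/2$, and let $a,b$ on $\cube n$ witness $(\alpha,\beta)$ with error $\delta'$. For $x_1,\dots,x_M\in\cube n$, put $z_i=\chi(x_i)$ and
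\[
a'=G(z)\prod_{i=1}^M a(x_i),\qquad b'=G(z)\chi(z)\prod_{i=1}^M a(x_i).
\]
Then $a'b'$ is parity on all $Mn$ bits. Since $z$ is uniform, $a'$ is within $\delta/2$ of
\[
P(z)\prod_i a(x_i)=\sum_{|S|\le\sigma M}\widehat P(S)\prod_{i\in S}b(x_i)\prod_{i\notin S}a(x_i).
\]
Replace each $a$ and $b$ on the right by its approximator. By independence of the blocks, each product moves by at most $(1+\delta')^M-1$ in $\LL_1$. As $|\widehat P(S)|\le2$, the sum moves by at most $\delta/2$. The term for $S$ now has degree at most $n(\alpha M+(\beta-\alpha)|S|)$. The same argument applies to $b'$ with $P'$. This proves the claim.

Iterate \eqref{eq:step} from $(0,1)$. After $j$ steps, $\beta-\alpha=(1-\sigma-\kappa)^j$ and $\alpha\le\sigma/(\sigma+\kappa)\le\gamma/4$. So for every $\delta\in(0,1)$ there are $a,b$ with $ab=\chi$ that are both within $\delta$ of polynomials of degree $\gamma n/2$.

Finally, write $h_i=p_i+e_i$ with $\deg p_i\le\gamma n/2$, $\|p_i\|_1\le2$ and $\|e_i\|_1\le\delta$, and expand the tensor product. Since $\deg e_i\le n$, the terms with at most $\gamma k/2$ factors $e_i$ have degree at most $\gamma nk$. The other terms have total norm at most $3^k\delta^{\gamma k/2}$, which is at most $\zeta^k$ for small $\delta$. Replacing $a$ and $b$ by tensor powers preserves the conclusion, and lets us make $\gamma n$ an integer.
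\end{proof}

\subsection{A Constant Gap}

\begin{proposition}\label{prop:base}
There is an $(n_0,\ell_0,2\ell_0,1/4)$-gadget with $n_0\ge10$.
\end{proposition}

\begin{proof}
We fix the parameters in the following order.
\begin{enumerate}
\item In Lemma~\ref{lem:rare}, choose $w\ge10$ with $\kappa\ge16\sigma$. Put $\delta=1/576$, and choose $N$ with $e^{-\mu N}\le\delta$ and $\sigma M\ge2$. Let $D=\lceil\sigma M\rceil$. Then $\Psi$ is $8D$-resilient.
\item Choose a rational $\gamma>0$ with $4\gamma D\le1/2$ and $M\cdot H(4\gamma D)\le1$, where $H$ is the binary entropy.
\item Take $n,a,b$ from Lemma~\ref{lem:split} with this $\gamma$ and $\zeta=\delta/4$. Put $K=\gamma nM$ and $\ell_0=2DK$.
\end{enumerate}
The variables are one bit $x_0$ and blocks $x_i\in\cube n$, $v_i\in\cube K$ for $i\in[M]$. Define
\[
z_i=\chi(x_i)\chi(v_i),\qquad W=x_0\prod_{i=1}^Ma(x_i),\qquad f=G(z)\,W.
\]
The bit $x_0$ ensures $\E f=0$. For $S\subseteq[M]$ we have
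\begin{equation}\label{eq:mask}
z^SW=x_0\prod_{i\in S}\chi(v_i)\prod_{i\in S}b(x_i)\prod_{i\notin S}a(x_i).
\end{equation}
Thus $z_i$ has degree $n+K$ on its own, but costs only $K$ next to the mask $W$.

\paragraph{Approximation.}
We have $f^{\otimes k}=G^{\otimes k}(z)W^{\otimes k}$, where now $z$ is uniform on $\cube{kM}$. Lemma~\ref{lem:rare}, applied with $kN$ blocks, gives $P$ of degree at most $kD$ with $\|G^{\otimes k}-P\|_1\le\delta^k$. Expand $P(z)W^{\otimes k}$ by \eqref{eq:mask}. In each term, approximate the product of the $kM$ factors $a$ and $b$ by Lemma~\ref{lem:split}. The resulting degree is at most $k+kDK+kK\le k\ell_0$. The total error is at most
\[
\delta^k+2\cdot2^{kM}\zeta^{kM}\le2\delta^k\le4^{-k}.
\]

\paragraph{Correlation.}
Let $q\ge0$ have mean one and degree at most $2k\ell_0=4kDK$. Write $f=\psi+e$, where $\psi=\Psi(z)W$. By \eqref{eq:mask}, $\psi$ is $8DK$-resilient. In the expansion of $(\psi+e)^{\otimes k}$, every term with at least $k/2$ factors $\psi$ is therefore orthogonal to $q$.

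Let $\Phi$ be the sum of the absolute values of the other terms. Since $|W|=1$, it is a function of $z$ alone. Since $\|e\|_1\le\delta$ and $\|\psi\|_1\le2$, we have $\E\Phi\le3^k\delta^{k/2}$.

Let $\bar q(z)=\E[q\mid z]$. Its Fourier coefficients are $\E[qz^S]$, so they are bounded by one. They vanish unless $|S|(n+K)\le4kDK$, which forces $|S|\le4\gamma D\cdot kM$. Hence $\|\bar q\|_\infty\le2^{kM\cdot H(4\gamma D)}\le2^k$, and
\[
|\E[qf^{\otimes k}]|\le\E[q\Phi]=\E[\bar q\,\Phi]\le(6\sqrt\delta)^k=4^{-k}.\qedhere
\]
\end{proof}

\subsection{Amplification}

\begin{lemma}[Composition]\label{lem:comp}
Let $g$ be an $(M,\ell,r,\theta)$-gadget and $h$ an $(n,\ell',r',\theta')$-gadget, with $\theta+9M\theta'<1$. Then $g(h(x_1),\dots,h(x_M))$ is an $(Mn,\ell\ell',rr',\theta+9M\theta')$-gadget.
\end{lemma}

\begin{proof}
Put $\xi=3M\theta'<1/3$. The $k$th tensor power of the composition is $g^{\otimes k}(y)$, where $y_i=h(x_i)$ for $i\in[kM]$. Since $\E h=0$, the vector $y$ is uniform. In particular the composition has mean zero.

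Let $P$ have degree at most $k\ell$ and satisfy $\|g^{\otimes k}-P\|_1\le\theta^k$. It has at most $(3M)^{k\ell}$ monomials, with coefficients bounded by two. By \eqref{eq:mono}, each monomial $y^S$ with $|S|\le k\ell$ is within $(\theta')^{k\ell}$ of a polynomial in $x$ of degree $k\ell\ell'$. Substituting these polynomials gives total error at most $\theta^k+2\xi^{k}\le(\theta+3\xi)^k$.

Now let $q\ge0$ have mean one and degree at most $krr'$, and put $\bar q(y)=\E[q\mid y]$. Consider a set $S$ with $|S|>kr$. Averaging $q$ over the blocks outside $S$ leaves a non-negative polynomial of mean one and degree at most $|S|r'$. So the Fourier coefficient $\E[qy^S]$ of $\bar q$ has absolute value at most $(\theta')^{|S|}$. The part of $\bar q$ above degree $kr$ is therefore bounded pointwise by
\[
\sum_{j>kr}\binom{kM}{j}(\theta')^j\le\sum_{j>k}\xi^j\le\xi^k.
\]
Delete this part and add the constant $\xi^k$. The result is non-negative, has degree at most $kr$ and mean $1+\xi^k$, and differs from $\bar q$ by at most $2\xi^k$ everywhere. Hence
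\[
|\E[q\,g^{\otimes k}(y)]|=|\E[\bar q\,g^{\otimes k}]|\le(1+\xi^k)\theta^k+2\xi^k\le(\theta+3\xi)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Let $f_0$ be the gadget of Proposition~\ref{prop:base}, with $r_0=2\ell_0$ and $\theta_0=1/4$. Given $f_j$ with $\theta_j\le1/2$, put $m_j=\lceil3\log n_j\rceil\le n_j$. Let $f_{j+1}$ be the composition of $g=f_j$ with $h=f_j^{\otimes m_j}$. By Lemma~\ref{lem:comp}, its parameters are
\[
n_{j+1}=m_jn_j^2,\qquad\ell_{j+1}=m_j\ell_j^2,\qquad r_{j+1}=m_jr_j^2,\qquad\theta_{j+1}\le\theta_j+9/n_j^2 .
\]
Since $n_0\ge10$, all $\theta_j$ stay below $1/2$. The ratio squares at each step, so $\log(r_j/\ell_j)=2^j$. From $n_{j+1}\le n_j^3$ we get $\log m_j=O(j+1)$. Therefore
\[
2^{-j}\log n_j=\log n_0+\sum_{i<j}2^{-i-1}\log m_i
\]
is bounded by a constant $1/c_0$, which gives $r_j/\ell_j\ge n_j^{c_0}$.
\end{proof}

\begin{remark}
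The theorem also separates the $\LL_1$ and $\LL_2$ approximate degrees of Boolean functions polynomially. If $\deg p\le r_j/2$ and $\E(f_j-p)^2\le1/100$, then the polynomial $(1+p)^2$, normalized to mean one, would show $\cor_{r_j}(f_j)>1/2$.
\end{remark}

\section{The Cost of Contamination under $\LL_1$ Approximation}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:sq}
Let $g:\cube n\to\cube{}$ satisfy $\cor_r(g)\le\eta$, where $\eta\in(0,1)$ and $r<n$ is an integer. Let $d\ge2n^2$. Every SQ algorithm that weakly learns $\C_d(g)$ under Huber contamination of rate $\eta$ has cost at least $(d/2n)^{r}/(6\cdot2^n)$.
\end{proposition}

\begin{proof}
We first construct the contamination. For $y\in\cube{}$, consider the linear functional
\[
\Lambda_y(q)=\eta\E[q]-(1-\eta)\,y\E[gq]
\]
on polynomials of degree at most $r$. It is non-negative on non-negative polynomials. By Farkas' lemma, there is a function $b_y\ge0$ with $\Lambda_y(q)=\E[b_yq]$ for all $q$ of degree at most $r$. Put
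\[
\rho(z,y)=(1-\eta)(1+yg(z))+b_y(z).
\]
For each $y$, the function $\rho(\cdot,y)-1$ is $r$-resilient. In particular $\rho$ is a probability density with respect to the uniform measure on $\cube n\times\cube{}$, and $\rho\le2^n$. Since $1+yg(z)$ is the density of $\D_g$, this distribution is a Huber contamination of $\D_g$ of rate $\eta$.

Next we hide it. Let $\F$ be a field whose size is the largest power of two not exceeding $d/n$. Then $|\F|\ge d/2n\ge n$. View $[n]$ as a subset of $\F$, and index $n|\F|$ of the coordinates by $[n]\times\F$. For a polynomial $s$ over $\F$ of degree at most $r$, let $x_s=(x_{i,s(i)})_{i\in[n]}$. The density $\rho(x_s,\pm y)$ is a valid contamination for the target $\pm g(x_s)$.

Two distinct tuples $x_s$ share at most $r$ coordinates. So for each choice of sign, the functions $\rho(x_s,\pm y)-1$ are pairwise orthogonal, and their squared norms are at most $2^n$. Fix a query. By Bessel's inequality, for each sign there are at most $2^n/\tau^2$ choices of $s$ for which its expectation differs by more than $\tau$ from its expectation on uniform $(x,y)$.

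Let the oracle return the expectation on uniform $(x,y)$ whenever this is a valid answer. Fix the coins of the algorithm, and let $h$ be its output when all answers are of this kind. For all but $2T2^n/\tau^2$ choices of $s$, the algorithm outputs $h$ for both targets $\pm g(x_s)$. It then has error at least $1/2$ on one of them. Averaging over $s$, the sign and the coins gives
\[
\frac23\le\frac12+\frac{T\,2^n}{\tau^2|\F|^{r+1}}.\qedhere
\]
\end{proof}

We apply this to $g=f_j^{\otimes m}$, which has $n=mn_j$ variables. By \eqref{eq:mono} and Proposition~\ref{prop:sq},
\begin{align}
&\err_{k\ell_j}(g)\le2^{-k}&&\text{for all integers }k\ge m,\label{eq:up}\\
&\text{the SQ cost for $\C_d(g)$ is at least }d^{mr_j/2}&&\text{if }2^{-m}\le\eta<1\text{ and }d\ge(12n2^{n_j})^2.\label{eq:low}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=\lceil\log(1/\eta)\rceil$, $\ell=m\ell_j$ and $c=c_0/16$. Part 1 follows from \eqref{eq:up} with $k=m\lceil\log(1/\eps)\rceil$, together with Theorem~\ref{thm:kkms}. For part 2, note that $\ell\le mn_j$. So $mr_j/2\ge\ell n_j^{c_0}/2\ge\ell^{1+c}$ for all large $j$, and \eqref{eq:low} applies.
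\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $L=\log d$ and $m=\lceil\sqrt L\rceil$. Take the largest $j$ with $n_j\le L^{1/5}$, so that $n_j\ge L^{1/15}$. Use the class $\C_{d'}(g)$ on the first $d'=2^{\lfloor L/(m\ell_j)\rfloor}$ coordinates. The other coordinates are uniform and independent of the rest, so they can be averaged out of any query.

We have $\log d'=\Omega(L^{3/10})$, while $\log(12n2^{n_j})=O(L^{1/5})$. So for large $d$, \eqref{eq:low} gives cost at least
\[
(d')^{mr_j/2}\ge d^{r_j/(4\ell_j)}\ge d^{L^{c}}.
\]
For the upper bound, use \eqref{eq:up} with $k=m+t$, where $t=\lceil\log(2/\eps)\rceil$. The running time in Theorem~\ref{thm:kkms} is polynomial in $d$, $1/\eps$ and $(d')^{k\ell_j}\le d\cdot2^{t\sqrt L}\le d^2\,2^{t^2}$.
\end{proof}

\subsection{An Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T_\rho$ be the noise operator, which multiplies the degree-$k$ Fourier or Hermite component by $\rho^k$. For $\rho\in[0,1]$ it is a contraction on $\LL_1$ and on $\LL_\infty$. Put $\rho_0=\ell^2/(\ell^2+1)$.

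After rescaling, Lemma~\ref{lem:cheb} gives $|Q(1)|\le e^2\max_{[0,\rho_0]}|Q|$ for every univariate $Q$ of degree at most $\ell$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[0,\rho_0]$, of total variation at most $e^2$, with $\int\rho^kd\nu=1$ for $0\le k\le\ell$. The operator $R=I-\int T_\rho\,d\nu$ annihilates $p$, and has norm at most $9$ on both $\LL_1$ and $\LL_\infty$. Thus
\[
\|Rf\|_2^2\le\|Rf\|_\infty\,\|R(f-p)\|_1\le81\delta .
\]
On degrees $k>4\ell^2$, the multiplier of $R$ is at least $1-e^2\rho_0^k\ge1-e^2/16\ge1/2$. So the weight of $f$ above degree $4\ell^2$ is at most $324\delta$. The learning statement follows from Theorem~\ref{thm:kstv}.
\end{proof}

\section{Hardness for All Efficient Algorithms}

In this section $\lambda$ is a security parameter, and indistinguishability is against non-uniform circuits of size $\poly(\lambda)$.

\begin{assumption}
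The following two objects exist.
\begin{enumerate}
\item A randomized polynomial-time algorithm $\Obf$ that maps each circuit to a circuit computing the same function. If $P$ and $P'$ have the same size and compute the same function, then $\Obf(P)$ and $\Obf(P')$ are indistinguishable.
\item An injective pseudorandom generator $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. One-way permutations suffice for this.
\end{enumerate}
\end{assumption}

A pseudorandom generator yields \emph{puncturable} pseudorandom functions (see \cite{SW14}). For any set of at most two inputs chosen independently of the key, one can produce a punctured key that evaluates the function everywhere else. The values on the set remain pseudorandom given the punctured key. As usual, a circuit given to $\Obf$ is padded to the largest size of the circuits that replace it in the proof.

\subsection{The Construction}

Let $\lambda=\lfloor d/3\rfloor$ and $\eta=d^{-C}$. Let $\Sigma$ be a vector space over $\F_2$ whose size $A$ is the least power of two above $\lambda/\eta$. Fix a non-zero $a_0\in\Sigma$ and a non-trivial character $\omega:\Sigma\to\cube{}$. Let $\Enc:\{0,1\}^\lambda\to\Sigma^m$ be the code of Lemma~\ref{lem:code} with $\gamma=1/(\lambda A)$.

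A \emph{point} is a triple $x=(i,t,u)\in[m]\times\{0,1\}^\lambda\times\{0,1\}^\lambda$, with \emph{slot} $i$ and \emph{prefix} $(i,t)$. Let $F$ and $H$ be puncturable pseudorandom functions, from prefixes to $\{0,1\}^\lambda$ and from points to $\cube{}$ respectively. Choose a key $k$ for $F$, keys $K,K'$ for $H$, and a seed $s\in\{0,1\}^\lambda$. Put $c_i=\Enc(s)_i$ and $J=\{i:c_i=a_0\}$, so that $|J|\le m/A$. A point is \emph{marked} if $u=F_k(i,t)$. Define
\[
f(x)=\begin{cases}H_{K'}(x)&\text{if $x$ is marked,}\\H_K(x)\,\omega(c_i)&\text{otherwise,}\end{cases}
\qquad\tilde f=\Obf(f).
\]
The circuit $P$ stores $\tilde f$, $k$ and $J$. Its input is one labeled point $(x_i,y_i)$ from each slot $i$. It outputs $\tilde f$ if
\begin{equation}\label{eq:accept}
\text{no $x_i$ with $i\in J$ is marked}\qquad\text{and}\qquad\frac1m\sum_iy_i\tilde f(x_i)\ge\frac1\lambda .
\end{equation}
Otherwise it outputs $\bot$. Let $\pi=\Obf(P)$.

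A \emph{poisoned example} is generated by drawing a uniform point, overwriting $u$ by $F_k(i,t)$ if $i\in J$, and labeling the resulting point by $f$.

\begin{lemma}[Unpredictability]\label{lem:secure}
Choose $k,K,K',s$ and the coins of $\Obf$ at random. Suppose a polynomial-time algorithm receives $\pi$ and polynomially many poisoned examples, and outputs a Boolean circuit $h$. Then the expectation of $(\E_x[h(x)f(x)])^2$ is negligible.
\end{lemma}

\begin{proof}
At the end of the experiment, draw a uniform slot and two independent uniform test points $x,x'$ in it. Output $Z=h(x)h(x')H_K(x)H_K(x')$. Conditioned on $h$ and the keys,
\[
\E Z=\E_i\Bigl(\E_{t,u}[hH_K]\Bigr)^2\ge\Bigl(\E_x[hH_K\,\omega(c_i)]\Bigr)^2 .
\]
The last expectation is within $2^{1-\lambda}$ of $\E_x[hf]$. So it suffices to show that $\E Z$ is negligible. We modify the experiment in steps, each of which changes $\E Z$ negligibly.

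\paragraph{Step 1: Mark All Examples.}
We overwrite $u$ by $F_k(i,t)$ in the examples one at a time. Consider one example $x^0=(i,t,u^0)$, and condition on $s$, $i$ and $t$. If $i\in J$ nothing changes, so suppose $i\notin J$. Let $u^1=F_k(i,t)$ and $x^1=(i,t,u^1)$. Except with negligible probability, $u^0\ne u^1$ and no other example or test point has prefix $(i,t)$. Put
\[
y^0=H_K(x^0)\,\omega(c_i),\qquad y^1=H_{K'}(x^1).
\]
We must compare the experiment that supplies $(x^0,y^0)$ with the one that supplies $(x^1,y^1)$. Make the following changes in both.

Puncture $k$ at $(i,t)$, and puncture both $K$ and $K'$ at the set $\{x^0,x^1\}$. Rewrite the circuit for $f$ using the punctured keys and the sorted table $\{(x^0,y^0),(x^1,y^1)\}$. The new circuit treats all other points with prefix $(i,t)$ as unmarked. It computes the same function, so we may let $\tilde f$ be its obfuscation. We may also give $P$ the punctured version of $k$, since $P$ evaluates $F_k$ only on slots in $J$.

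The experiments now use the keys only through their punctured versions and the values $u^1,y^0,y^1$. Replace $u^1$ by a uniform string, and then $y^0$ and $y^1$ by uniform signs. The pairs $(x^0,y^0)$ and $(x^1,y^1)$ are now exchangeable, and everything other than the supplied example depends on them only as an unordered pair. So the two experiments are identically distributed.

After this is done for every example, we are left with the original $\tilde f$ and $\pi$, and with examples that are all marked and labeled by $H_{K'}$. These examples depend on neither $s$ nor $K$.

\paragraph{Step 2: Recover the Seed from Accepted Inputs.}
For an input $(x_i,y_i)_{i\in[m]}$ of $P$, define scores $w_i:\Sigma\to[-1,1]$ by
\[
w_i(a)=\begin{cases}1/A-\mathbf 1\{a=a_0\}&\text{if $x_i$ is marked,}\\y_iH_K(x_i)\,\omega(a)/A&\text{otherwise.}\end{cases}
\]
They have mean zero and can be computed from $k$ and $K$. If \eqref{eq:accept} holds, then $w_i(c_i)\ge y_if(x_i)/A$ for every $i$. Indeed, this is an equality when $x_i$ is unmarked, and $w_i(c_i)=1/A$ when it is marked. So the average of $w_i(c_i)$ is at least $1/(\lambda A)$, and the decoder of Lemma~\ref{lem:code} lists $s$.

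Define a circuit $P'$ that stores $k,K,K'$, the coins used to obfuscate $f$, and $v=\Gamma(s)$. It runs the decoder and looks for a listed $s'$ with $\Gamma(s')=v$. If there is none, it outputs $\bot$. Otherwise it recomputes $J$ and $\tilde f$ from $s'$ and proceeds as $P$ does. Since $\Gamma$ is injective, $P'$ and $P$ compute the same function. Replace $\pi$ by $\Obf(P')$.

\paragraph{Step 3: Remove the Keys.}
The seed now enters the experiment only through $v$, so we may replace $v$ by a uniform string. Except with probability $2^{-\lambda}$, it lies outside the range of $\Gamma$, and $P'$ always outputs $\bot$. Replace $\pi$ by an obfuscation of the constant circuit. The key $K$ is now used only to compute $Z$, so we may replace $H_K$ by a random function. Then $|\E Z|\le\Pr[x=x']=2^{-2\lambda}$.
\end{proof}

\subsection{The Concept Class}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
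Write $\pi$ as a string of fixed polynomial length. Let $\Enc'$ be the binary code of Lemma~\ref{lem:code} for this length and $\gamma=1/10$, with block length $m'$. An input is a triple $(b,j,x)$, where $b\in\{0,1\}$, $j\in[m']$ and $x$ is a point. This takes $2\lambda+O(\log\lambda)$ bits, and we pad it to $d$ bits. For every choice of keys, seed and coins, the class contains the concept
\[
(0,j,x)\mapsto(-1)^{\Enc'(\pi)_j},\qquad(1,j,x)\mapsto f(x).
\]

\paragraph{Label Noise.}
Suppose $\opt\le1/5$, and fix an optimal concept. On each of the halves $b=0$ and $b=1$, the labels have correlation at least $1/5$ with it. The learner draws $O(\lambda(m+m'))$ examples. It keeps the first one with $b=0$ for each $j$, and the first one with $b=1$ in each slot. With high probability all of these exist and none of the latter is marked. By Hoeffding's inequality, with high probability both groups have empirical correlation at least $1/10$ with the concept.

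Decoding the scores $w_j(a)=y_j(-1)^a$ from the first group gives a list that contains $\pi$. The second group satisfies \eqref{eq:accept}, so running $\pi$ on it returns $\tilde f$. By trying every string on the list, the learner obtains polynomially many hypotheses, including the optimal concept. It adds the two constant functions and selects a hypothesis on a fresh sample. The error is at most $\opt+\eps$. If $\opt>1/5$, the constants guarantee error at most $1/2+\eps\le\frac52\opt+\eps$.

\paragraph{Contamination.}
The adversary marks and correctly relabels every example with $b=1$ and $i\in J$, unless this would exceed its budget. By Markov's inequality, the budget is exceeded with probability at most $1/(A\eta)\le1/\lambda$. Up to this statistical distance, the contaminated sample can be generated from $\pi$ and poisoned examples.

A hypothesis $h$ of error at most $1/5$ has correlation at least $1/5$ with $f$ on the half $b=1$. Set $b=1$, and fix $j$ and the padding bits at random. The resulting circuit has expected squared correlation at least $1/25$ with $f$. A polynomial-time learner that finds such an $h$ with probability $2/3$ therefore contradicts Lemma~\ref{lem:secure}.
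\end{proof}

\begin{remark}\label{rem:full}
The condition $\opt\le1/5$ serves only to protect the encoding of $\pi$. Suppose instead that the marginal is a point mass at $\pi$ times the uniform distribution on points. This is a product distribution known to the learner. Let the concept map $(\pi',x)$ to $f(x)$ if $\pi'=\pi$, and to $1$ otherwise. Since $\pi$ determines $f$, every concept agrees with $f$ or with a constant under this marginal.

If the labels have correlation at least $2/\lambda$ with $f$, running $\pi$ recovers $f$ with high probability. Otherwise a constant is within $1/\lambda$ of optimal. So one efficient algorithm reaches error $\opt+1/\lambda+\eps$ for all these marginals and all values of $\opt$. By Lemma~\ref{lem:secure}, no efficient algorithm reaches error $0.49$ for all of them under contamination of rate $\eta$.
\end{remark}

\section{Discussion}

Iterative filtering \cite{KSTV25} makes contamination about as cheap as label noise for the classes usually studied. Our results show that this depends on their $\LL_2$ structure and is not a general principle. Several questions remain.
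\begin{enumerate}
\item \emph{The Right Exponent:} The worst-case cost of contamination at $\LL_1$ degree $\ell$ lies between $d^{\ell^{1+c}}$ and $d^{O(\ell^2)}$. Our constant $c$ is very small. Is the truth quadratic?
\item \emph{Natural Classes:} Our classes are built for the separation. Does a commonly studied class show a gap?
\item \emph{Weaker Assumptions:} The lower bound in Theorem~\ref{thm:main} covers only SQ algorithms, and Theorem~\ref{thm:crypto} uses obfuscation. Can a separation be based on learning parities with noise?
\end{enumerate}

\appendix
\section{Additional Tools}

\begin{lemma}[Chebyshev]\label{lem:cheb}
If $Q$ is a real polynomial of degree at most $r$ with $|Q|\le1$ on $[0,1]$, then $|Q(-t)|\le e^{2r\sqrt t}$ for all $t\ge0$.
\end{lemma}

This is the extremal property of Chebyshev polynomials, together with $\operatorname{arccosh}(1+2t)\le2\sqrt t$.

\begin{theorem}[$\LL_1$ Polynomial Regression \cite{KKMS08}]\label{thm:kkms}
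A class over $\cube d$ whose members satisfy $\err_\ell(f)\le\eps/2$ is agnostically learnable to error $\opt+\eps$ in time $\poly(d^\ell,1/\eps)$.
\end{theorem}

\begin{theorem}[Theorem 4.2 of \cite{KSTV25}, special case]\label{thm:kstv}
Let the marginal be uniform or standard Gaussian, and let $C$ be a large constant. Suppose every $f\in\C$ has a polynomial $p$ of degree at most $\ell$ with $\E(f-p)^2\le\eps^4/C$. Then $\C$ is learnable under bounded contamination to error $2\eta+\eps$ in time $d^{O(\ell)}\poly(1/\eps)$.
\end{theorem}

The last tool is the usual concatenation of Reed--Solomon and Hadamard codes (compare \cite{STV01}), decoded from scores.

\begin{lemma}[List Decoding from Scores]\label{lem:code}
Let $\Sigma$ be a vector space over $\F_2$ of size $A\ge2$, and let $\gamma\in(0,1)$. There is an efficiently computable map $\Enc:\{0,1\}^n\to\Sigma^m$, where $m$ is a power of two with $n/\gamma^4\le m\le\poly(n,A,1/\gamma)$, such that:
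\begin{enumerate}
\item Each non-zero symbol occurs at most $m/A$ times in each codeword.
\item Given rational scores $w_1,\dots,w_m:\Sigma\to[-1,1]$ of mean zero, a deterministic polynomial-time algorithm lists all $s$ with $\frac1m\sum_iw_i(\Enc(s)_i)\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be the smallest field of characteristic two with $|\F|>16nA/\gamma^4$, and let $\phi:\F\to\Sigma$ be a surjective $\F_2$-linear map. View $s$ as a polynomial over $\F$ of degree less than $n$. For $(\alpha,\beta)\in\F^2$, put $\Enc(s)_{\alpha,\beta}=\phi(\beta s(\alpha))$. For fixed $\alpha$ and uniform $\beta$, this symbol is either uniform or always zero. This gives part 1.

For $v\in\F$, the functions $e_v(\beta,a)=A\cdot\mathbf 1\{\phi(\beta v)=a\}-1$ on $\F\times\Sigma$ are pairwise orthogonal, with squared norm $A-1$. Fix $\alpha$. Since the scores have mean zero, the inner product of $e_v$ with $(\beta,a)\mapsto w_{\alpha,\beta}(a)$ is $\E_\beta w_{\alpha,\beta}(\phi(\beta v))$. By Bessel's inequality, this is at least $\gamma/2$ for at most $4A/\gamma^2$ values of $v$.

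Collect all such pairs $(\alpha,v)$. Their number $N$ is at most $4A|\F|/\gamma^2$. A polynomial $s$ with average score at least $\gamma$ passes through at least $\gamma|\F|/2>\sqrt{nN}$ of them. The algorithm of \cite{GS99} lists all polynomials of degree less than $n$ that pass through more than $\sqrt{nN}$ of $N$ given pairs, in deterministic time $\poly(N,|\F|)$.
\end{proof}

\end{document}
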